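# A Tight (1 − 1/e − ε)-Approximation for the Dual of Billboard Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A host who assigns billboards to advertisers incurs regret when an advertiser receives too little influence, and also when she receives too much. Zhang, Li, Bao, Zheng and Jagadish (SIGMOD 2021) showed that the minimum regret cannot be approximated within any constant factor unless P = NP. For the dual maximization problem they gave an approximation factor that can be exponential in the number of billboards. We determine the approximability of this dual problem. For every fixed ε > 0, a randomized polynomial-time algorithm obtains in expectation a (1 − 1/e − ε) fraction of the optimum in their trajectory model. The number of advertisers, their payments, their integer demands and the sizes of the billboards are unrestricted. The guarantee extends to any integer-valued monotone submodular influence function shared by all advertisers, with running time also polynomial in the total influence. A known hardness result for welfare maximization shows that the constant 1 − 1/e is optimal.

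**KEYWORDS:** Outdoor Advertising, Regret Minimization, Submodular Functions, Approximation Algorithms

## 1 INTRODUCTION

In out-of-home advertising, each advertiser offers a payment for a specified amount of influence, and a host divides its billboards among the advertisers. Zhang et al. [18] formalized the host's task as the regret minimization problem MROAM. Since the regret is inapproximable, they analyzed a dual objective $R'$, which we call the *revenue*. An advertiser's revenue rises linearly with her influence until her demand is met, and then falls at the same rate.

Theorem 2 of [18] states that a local search approximates the maximum revenue within the factor
$$\max\{1+rm,\ (1-\psi)^{-m}\}.$$
Here $m$ is the number of billboards, $r$ is the improvement threshold of the search, and $\psi<1$ is the ratio of the largest billboard's influence to the demand. The proof is written for one advertiser. The factor is at least $e^{\psi m}$, so it is at least exponential in the ratio of the host's supply to that advertiser's demand.

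**Our Observation.** If excess influence were harmless, the problem would be a case of submodular welfare, where continuous greedy and independent rounding give the ratio $1-1/e$ [17]. With the penalty, independent rounding can lose more, even if unwanted billboards are discarded afterwards.

**Example 1.** *There are $n$ advertisers with demand 3 and payment 3, and $n$ pairs of billboards. Every billboard influences two trajectories. The billboards of a pair share one trajectory, and different pairs share none. One pair per advertiser yields revenue $3n$. Now assign each billboard to a uniformly random advertiser. As $n\to\infty$, an advertiser receives nothing with probability tending to $e^{-2}$, and a complete pair with probability tending to 0. In every other case her best subset has revenue 2. The ratio tends to $\frac23(1-e^{-2})<0.577$, whereas $1-1/e>0.632$.*

**Our Problem.** We ask whether the penalty for excess makes the problem harder to approximate. We show that it does not when, as in [18], all advertisers use the same influence function.

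**Our Solutions.** We combine two ways of controlling excess. Among advertisers who pay about the same amount per unit of influence, a few with the largest demands may receive one billboard in advance. This *anchor* pays for the later removal of excess. The other advertisers receive single billboards, or bundles produced in *batches*. A batch grows its bundles from a random stream and stops each one at a threshold. A potential function shows that the early progress made by large billboards compensates for their overshoot at the end. A linear program divides the billboards between these uses.

**Main Contributions.** *First*, for every fixed $\varepsilon>0$ we give a randomized $(1-1/e-\varepsilon)$-approximation for the revenue (Theorem 2). It assumes integer demands and a common integer-valued monotone submodular influence function, and its running time is polynomial in the input size and the total influence. In the model of [18] this is polynomial time. *Second*, we observe that the constant is optimal, as a direct consequence of [11] (Theorem 1). *Third*, we derive an additive guarantee for the regret itself (Corollary 6.4). The exponent of the running time depends heavily on $\varepsilon$. The result settles the approximation threshold, and we make no claim of practical efficiency.

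## 2 RELATED WORK

### 2.1 Regret Minimization in Advertising

Aslay et al. [5] study a two-sided regret in social advertising. They bound the greedy regret by half the largest contribution of one seed, under the assumption that every user can be offered to all advertisers. Our Lemma 5.1 uses the same half-step idea. In our problem, however, a billboard can serve only one advertiser.

Later work on billboards gives greedy and local search heuristics for slot allocation [1], zonal demands [2] and tags [4]. The model of [3] combines billboards with social networks and caps the influence at the demand, so its regret does not rise with excess influence. We know of no earlier constant-factor guarantee for the dual problem of [18].

### 2.2 Submodular Allocation

For submodular welfare, the ratio $1-1/e$ is achievable [17] and optimal [11]. When no billboard exceeds any demand, one can apply [17] to the capped influence and then discard billboards. Discarding can cost a third of the capped value, so this argument gives only $\frac23(1-1/e)\approx0.42$.

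We use several established ideas. Additive shares of a submodular value go back to [12]. Guessing a few large elements is familiar from [15], and reserving an item for each agent from [13]. Continuous greedy with an additional linear term is due to [16], and we use the time-dependent weights of Feldman [8]. Column generation with an approximate separation routine follows [7]. Allocation under one common submodular function is also studied in [6], for the max-min objective, which has no penalty for excess. What is specific to this paper is the anchor selection of Lemma 5.2, the potential of Lemma 5.3, and their combination through batches.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

**Billboard Influence.** Let $\mathcal U$ be a set of $m$ billboards. The influence $I:2^{\mathcal U}\to\mathbb Z_{\ge0}$ is monotone and submodular, satisfies $I(\emptyset)=0$, and is accessed by value queries. We call $I(o)=I(\{o\})$ the *size* of $o$, and put $N=I(\mathcal U)$. In the *trajectory model* of [18], $I(S)$ counts the input trajectories that pass near a billboard of $S$. There $N$ is at most the input length.

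**Advertiser.** Each of $n$ advertisers has an integer demand $D_i\ge1$ and a rational payment $L_i>0$. Her *rate* is $c_i=L_i/D_i$.

**Notation.** Let $\tau=1-1/e$ and $\varphi(x)=\min\{x,2-x\}$. For a vector $p$, write $p(S)=\sum_{o\in S}p_o$. We write $X\sim y$ if the random set $X$ contains each $o$ independently with probability $y_o$. Constants hidden in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

### 3.2 Problem Definition

For a penalty ratio $\gamma\in[0,1]$, the regret $R_i(S)$ is $L_i-\gamma c_iI(S)$ if $I(S)<D_i$, and $c_i(I(S)-D_i)$ otherwise. The dual objective, Equation (2) of [18], is
$$R'_i(S)=c_i\min\{I(S),\,2D_i-I(S)\}=L_i\,\varphi\big(I(S)/D_i\big).$$
For $\gamma=1$ we have $R_i+R'_i=L_i$.

**Definition 3.1.** *A plan is a tuple of pairwise disjoint bundles $S_1,\dots,S_n\subseteq\mathcal U$. Dual MROAM asks for a plan maximizing $R'=\sum_iR'_i(S_i)$. The optimum is denoted by $\mathrm{OPT}$.*

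A bundle is *minimal* for $i$ if all its proper subsets have strictly smaller revenue. Every bundle has a minimal subset with at least its revenue. A minimal bundle with at least two billboards is *compound*.

**Lemma 3.2.** *The following hold for any positive real rate and demand.*

*(a) If $R'_i(S)\ge0$, there are shares $q_o\ge0$ with $q(S)=R'_i(S)$ and $q(T)\le R'_i(T)$ for all $T\subseteq S$.*

*(b) If $S$ is compound, every $o\in S$ satisfies $0<I(o)<R'_i(S)/c_i\le\min\{D_i,I(S)\}$.*

*Proof.* (a) If $I(S)=0$, take $q=0$. Otherwise order $S$, and let $q_o$ be $R'_i(S)/I(S)$ times the marginal influence of $o$ in this order. Submodularity gives $q(T)\le I(T)R'_i(S)/I(S)$. This is at most $R'_i(T)$ because $\varphi(x)/x$ is nonincreasing.

(b) A billboard of size 0 could be removed. If $I(o)\ge D_i$, then $\{o\}$ would be at least as good as $S$. Hence $c_iI(o)=R'_i(\{o\})<R'_i(S)$. The last inequality follows from the definition of $R'_i$. □

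## 4 PROBLEM HARDNESS

**Theorem 1** (a consequence of [11]). *For every fixed $\varepsilon>0$, it is NP-hard to approximate Dual MROAM within $1-1/e+\varepsilon$, even in the trajectory model with identical advertisers.*

*Proof.* Khot et al. [11] prove this hardness for maximizing $\sum_iI(S_i)$ over disjoint bundles, where all agents have the same explicitly given coverage function $I$. See also [10, Section 2.1], which records that the valuations in [11] are identical.

Represent the items by billboards placed far apart. Represent each covered element by a trajectory consisting of the locations of the items that cover it. Set $D_i=L_i=N$. Then $R'_i(S)=I(S)$ for all $S$, so the objectives coincide. □

## 5 TWO WAYS TO CONTROL EXCESS

Fix $\varepsilon\le1/50$ with $1/\varepsilon$ an integer, and set
$$K=\varepsilon^{-7},\qquad M=\varepsilon^{-12},\qquad k=\varepsilon^{-16}.$$

We first simplify the rates. Delete each advertiser for whom no single billboard has positive revenue, since then no bundle has positive revenue. If nobody remains, the empty plan is optimal. Otherwise scale the payments so that the largest rate is 1. Integrality gives $\mathrm{OPT}\ge1$.

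Next delete the advertisers of rate below $\varepsilon/(nN)$, and round the other rates down to powers of $1+\varepsilon$. This loses an $O(\varepsilon)$ fraction of the optimum. Our plans give every advertiser nonnegative revenue, so restoring the rates cannot hurt them. From now on $\mathrm{OPT}$ refers to the simplified instance. It satisfies $1\le\mathrm{OPT}\le nN$, and there are $O_\varepsilon(\log(2nN))$ distinct rates.

### 5.1 Anchored Trimming

For each rate, the $k/\varepsilon$ advertisers with the largest demands are *leaders*. If the rate has fewer advertisers, all of them are leaders.

A *guess* consists of a set $F$ of leaders and disjoint sets $A_i$ for $i\in F$. Each $A_i$ is empty or consists of one billboard of size at most $D_i$, called the *anchor* of $i$. Advertisers outside $F$ are *ordinary*. Let $\mathcal U_0$ be the set of billboards that are not anchors. For $i\in F$ and $S\subseteq\mathcal U_0$, define
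$$b_i=\begin{cases}(1+\varepsilon)I(A_i)&A_i\ne\emptyset,\\ \varepsilon D_i&A_i=\emptyset,\end{cases}\qquad \ell_i=\max\{I(A_i),\,D_i-b_i/2\},$$
$$g_i(S)=c_i\min\big\{\ell_i,\ I(A_i\cup\{o\in S:I(o)\le b_i\})\big\}.$$
The function $g_i$ is monotone and submodular, with values in $[0,N]$.

**Lemma 5.1.** *Given $S\subseteq\mathcal U_0$, one can efficiently find a subset of $A_i\cup S$ with revenue at least $g_i(S)$.*

*Proof.* If $\ell_i=I(A_i)$, return $A_i$. Otherwise start with $A_i$ and add the billboards of $S$ of size at most $b_i$, one at a time, until the influence reaches $D_i-b_i/2$. At that point it is at most $D_i+b_i/2$, so the revenue is at least $c_i\ell_i$. If that point is never reached, the final revenue equals $g_i(S)$. □

Trying every billboard as the anchor of every leader would take superpolynomial time. The next lemma shows that constantly many choices per leader suffice.

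**Lemma 5.2.** *One can list, in polynomial time, guesses among which one has the following property. There are disjoint sets $O_1,\dots,O_n\subseteq\mathcal U_0$, and numbers $V_c\ge0$ indexed by the rates with $\sum_cV_c=\mathrm{OPT}$, such that:*

*(a)*
$$\sum_{i\in F}\Big(\tau g_i(O_i)+\frac{g_i(\emptyset)}e\Big)+\tau\sum_{i\notin F}R'_i(O_i)\ge(\tau-O(\varepsilon))\,\mathrm{OPT};$$

*(b) for $i\notin F$, the bundle $O_i$ is minimal, and $R'_i(O_i)\le V_{c_i}/k$ if it is compound.*

*Proof.* Take an optimal plan with minimal bundles. Let $V_c$ be its revenue from the advertisers of rate $c$. We modify the plan in three steps.

**Step 1: Moving valuable bundles to leaders.** Consider a rate $c$ that has non-leaders. Fewer than $k$ of its bundles have revenue above $V_c/k$. Empty the bundles of its $k$ leaders with least revenue, which loses at most $\varepsilon V_c$. Move the non-leaders' bundles of revenue above $V_c/k$ to these leaders. Their revenue does not fall, because at a fixed rate revenue is nondecreasing in the demand. Make the moved bundles minimal again.

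**Step 2: Limiting the need for anchors.** For a leader $i$ with a compound bundle, fix a largest billboard in it, her *top*, and let $\sigma_i$ be its size. She *needs an anchor* if $\sigma_i>\varepsilon D_i$. By Lemma 3.2(b), her revenue then lies between $c_i\sigma_i$ and $c_i\sigma_i/\varepsilon$.

Group the billboards into size classes $[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$. For each class $B$, consider the leaders who need an anchor and have their top in $B$. Let $i^*$ have the largest rate among them. Empty the bundles of those with rate below $\varepsilon^4c_{i^*}/k$. Each rate has at most $k/\varepsilon$ leaders, so a geometric sum bounds the loss by
$$\frac k\varepsilon\cdot\frac2\varepsilon\cdot\frac{\varepsilon^4c_{i^*}}k\cdot\frac{2\sigma_{i^*}}\varepsilon=4\varepsilon c_{i^*}\sigma_{i^*}.$$
Over all classes the loss is at most $4\varepsilon\,\mathrm{OPT}$. In each class, at most
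$$\kappa=(k/\varepsilon)\big(1+\lceil\log_{1+\varepsilon}(k/\varepsilon^4)\rceil\big)$$
such leaders remain. Let $F$ be the set of all leaders whose bundles are still compound.

**Step 3: Choosing anchors.** Fix shares $q$ for all bundles, with $q_o=0$ on unassigned billboards. Let $C_B$ consist of the $\kappa+\kappa/\varepsilon$ smallest billboards of $B$, or all of $B$ if there are fewer. A leader who needs an anchor uses her top if it lies in $C_B$.

If some such top lies in $B\setminus C_B$, then at least $\kappa/\varepsilon$ members of $C_B$ are not yet anchors. Use those of least share as the remaining anchors of this class, and remove them from the bundles that contain them. Their total share is at most $\varepsilon q(B)$. By Lemma 3.2(a), the loss over all classes is at most $\varepsilon\,\mathrm{OPT}$. Every anchor satisfies
$$\varepsilon D_i/2\le I(A_i)\le\sigma_i\le\min\{b_i,D_i\}.$$
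The other members of $F$ get $A_i=\emptyset$, and they also have $\sigma_i\le b_i$.

Let $O'_i$ be the resulting bundles. Their revenues are nonnegative and total at least $(1-6\varepsilon)\mathrm{OPT}$. For $i\notin F$, let $O_i$ be a minimal subset of $O'_i$ with at least its revenue. If $O_i$ is compound, then $i$ is a non-leader and $O_i$ is contained in her original minimal bundle, which was not moved in Step 1. This proves (b).

For $i\in F$, let $O_i=O'_i\setminus A_i$. Then $g_i(O_i)\ge c_i\min\{I(O'_i),D_i-b_i/2\}$. Without an anchor, this is at least $(1-\varepsilon)R'_i(O'_i)$. With an anchor,
$$\tau g_i(O_i)+\frac{g_i(\emptyset)}e\ge\tau R'_i(O'_i)+c_iI(A_i)\Big(\frac1e-\frac{\tau(1+\varepsilon)}2\Big)\ge\tau R'_i(O'_i).$$
This proves (a).

Finally, only $O_\varepsilon(1)$ size classes meet $[\varepsilon D_i/2,D_i]$, and each set $C_B$ is computable and has $O_\varepsilon(1)$ members. Each of the $O_\varepsilon(\log(2nN))$ leaders therefore has $O_\varepsilon(1)$ options. This gives $(2nN)^{O_\varepsilon(1)}$ guesses. □

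### 5.2 Stopped Streams

We now construct the potential used for ordinary advertisers. Think of a reference bundle with influence 1, price $P$, and a largest billboard of size $s$. A new bundle will grow until its influence reaches a threshold $\theta$. A large $s$ may force us to lower $\theta$ to limit the overshoot. It also provides a billboard that lifts any bundle to influence at least $s$. The bound $W(0)\ge\tau-P$ below says that this benefit covers the cost of stopping early.

**Lemma 5.3.** *Let $0\le s<\tau$ and $0<P\le\tau$. Put $\lambda=\max\{1/e,\,P,\,(s+P)/2\}$ and $\theta=1-\lambda$. There is a convex nondecreasing function $W:[0,1]\to[\tau-P,1]$ with $W(x)=x$ for $x\ge\theta$ such that, for $x<\theta$,*
$$\begin{aligned}(1-x)W'(x)&=P&&\text{if }x\ge s,\\ W(s)-W(x)+(1-s)W'(x)&=P&&\text{if }x<s.\end{aligned}\tag{1}$$

*Proof.* Let $\bar s=\min\{s,\theta\}$. Define $W$ from right to left by
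$$W(x)=\begin{cases}x&\theta\le x\le1,\\ \theta-P\ln\dfrac{1-x}\lambda&\bar s\le x<\theta,\\ W(s)-P+C\,e^{-(\bar s-x)/(1-s)}&0\le x<\bar s,\end{cases}$$
where $C=W(\bar s)-W(s)+P$. This function is continuous and satisfies (1).

If $s\le\theta$, then $C=P$. The exponential and logarithmic formulas have the same slope at $s$, and the left slope at $\theta$ is $P/\lambda\le1$.

If $s>\theta$, then $\lambda\ne1/e$. So $C=\theta-s+P$ equals $1-s$ or $1-3s/2+P/2$, and it is positive since $s<2/3$. The left slope at $\theta$ is $C/(1-s)\le1$.

In both cases $W$ is convex and nondecreasing. It remains to prove $W(0)+P\ge\tau$.

By (1) and convexity, $W'(x)\le P/(1-x)$ for $x<\theta$. Hence $W(0)\ge1-\lambda+P\ln\lambda$. This suffices if $\lambda=1/e$. It also suffices if $\lambda=P$, because $P\ln P\ge-1/e$. So assume $\lambda=(s+P)/2>\max\{1/e,P\}$, which implies $s>\lambda$. Write $\eta(s)=e^{-s/(1-s)}$.

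**Case 1: $s>\theta$.** Here $s>1/2$ and $P>2-3s$, so $C>2-3s>0$. We have $\eta''(s)=\eta(s)(2s-1)/(1-s)^4\ge0$ on $[1/2,1)$. The tangent at $1/2$ therefore gives $\eta(s)\ge(3-4s)/e$. Consequently,
$$W(0)+P=s+Ce^{-\theta/(1-s)}\ge s+\frac{(2-3s)(3-4s)}e=\tau+\frac{12s^2-(17-e)s+7-e}e.$$
The quadratic has discriminant $e^2+14e-47<0$, so it is positive.

**Case 2: $s\le\theta$.** Put $u=s-1/e>0$, $t=\lambda-1/e>0$, and $\chi(s)=\eta(s)-1-\ln(1-s)$. Then
$$W(0)+P-\tau=P\chi(s)-\big(t-P\ln(e\lambda)\big).\tag{2}$$

With $v=s/(1-s)$, we have $\chi'(s)=(1+v)\big(1-(1+v)e^{-v}\big)$. Both factors are nonnegative and increasing, so $\chi$ is convex. At $s_0=9/19$ we have $\chi(s_0)>0.048$ and $0.43<\chi'(s_0)<0.44$. Since $0<s_0-1/e<0.106$, the tangent at $s_0$ is positive at $1/e$. It follows that $\chi(s)\ge2u/5$.

Also, $u+t\le1-2/e<3/(4e)$, so $P=1/e+2t-u\ge(u+10t)/3$. Thus
$$P\chi(s)\ge\tfrac2{15}\,u(u+10t).$$
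The inequality $\ln z\ge2(z-1)/(z+1)$ for $z\ge1$ gives
$$t-P\ln(e\lambda)\le t-\frac{2Pt}{t+2/e}=\frac{t(2u-3t)}{t+2/e}.$$
If $2u\le3t$, then (2) is nonnegative. Otherwise the last fraction is at most $\frac75t(2u-3t)$, and (2) is at least $(2u^2-22ut+63t^2)/15$. This is positive because $22^2<4\cdot2\cdot63$. □

**Types.** A *type* is a tuple $(c,w,s,P)$, where $c$ is a rate, $w\in[1,N]$ is a power of $1+\varepsilon$, and $s\in[0,1]$ and $P\in(0,\tau]$ are multiples of $\varepsilon$. Fix a type and put $f=I/w$. The *worth* of a bundle $S$ is $cw\,\varphi(f(S))$. It is at most $cw$. It is also at most the revenue of $S$ for any advertiser of rate $c$ and demand at least $w$.

Given prices $p\ge0$, a set $O\subseteq\mathcal U_0$ is a *witness* for the type if
$$f(O)\ge1,\qquad s\le\max_{o\in O}f(o)<s+\varepsilon,\qquad p(O)\le Pcw.$$
Each type has a threshold, a potential, and a set of *eligible* billboards in $\mathcal U_0$:

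- If $s<\tau$, take $\theta$ and $W$ from Lemma 5.3, and set $W(x)=\theta+P$ for $x>1$. A billboard is eligible if $f(o)<s+\varepsilon$.
- If $s\ge\tau$, let $\theta=\tau$. Set $W(x)=\tau-P$ for $x<\tau$, and $W(x)=\tau$ otherwise. A billboard is eligible if $s\le f(o)<s+\varepsilon$.

In both cases $0\le\tau-P\le W\le1$. A set $S$ of eligible billboards is *open* if $f(S)<\theta$. Write $\Delta(S,o)=W(f(S\cup\{o\}))-W(f(S))$.

**Lemma 5.4.** *Let $S$ be open.*

*(a) We have $\Delta(S,o)\ge0$ for all $o$. The sum of $\Delta(S,o)$ over the eligible members of any witness is at least $P$.*

*(b) If $o$ is eligible and $x'=f(S\cup\{o\})\ge\theta$, then $\varphi(x')\ge\max\{0,W(x')-\varepsilon\}$.*

*Proof.* If $s\ge\tau$, then $S=\emptyset$. Every eligible billboard has $\Delta(S,o)=P$ and $\varphi(f(o))\ge\tau$, and every witness contains one. So assume $s<\tau$, and put $x=f(S)$.

(a) Nonnegativity holds because $W$ is nondecreasing on $[0,1]$ and $W(x)\le\theta$. Let $O$ be a witness. All its members are eligible. Their marginals $d_o=f(S\cup\{o\})-x$ sum to at least $1-x$, by submodularity.

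If some $x+d_o>1$, that term alone is at least $P$. Otherwise convexity gives $\Delta(S,o)\ge W'(x)d_o$, which with (1) settles the case $x\ge s$. If $x<s$, the largest billboard $a$ of $O$ has $x+d_a\ge s$. Hence
$$\Delta(S,a)\ge W(s)-W(x)+W'(x)(x+d_a-s).$$
Adding the other terms gives at least $W(s)-W(x)+(1-s)W'(x)=P$.

(b) If $x'\le1$, then $\varphi(x')=W(x')$. Otherwise
$$\varphi(x')\ge2-\theta-s-\varepsilon=\theta+(2\lambda-s)-\varepsilon\ge\theta+P-\varepsilon\ge0.\qquad\square$$

The next lemma produces $K$ bundles while requesting each billboard with only small probability. Here and below, expectations are estimated by sampling, and $W$ is evaluated numerically. Only inverse-polynomial accuracy is needed. By Hoeffding's inequality, polynomially many samples make all estimates in the entire algorithm accurate with probability at least $1-\varepsilon$. The lemmas assume that the estimates are accurate.

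**Lemma 5.5.** *Given a type and prices $p\ge0$, one can compute in polynomial time a vector $y\in[0,\varepsilon^3]^{\mathcal U_0}$, a number $\Pi$, and a randomized polynomial-time procedure with these properties.*

*(a) On input $X\sim y$, the procedure returns $K$ disjoint subsets of $X$ of nonnegative worth. Their expected total worth is at least $\Pi+5\varepsilon Kcw$.*

*(b) If the type has $M$ disjoint witnesses, then $\Pi-p\cdot y\ge Kcw(\tau-P-19\varepsilon)$.*

*The encoding lengths of $y$ and $\Pi$ have a polynomial bound independent of $p$.*

*Proof.* **One stream.** Let $\delta=\varepsilon/m$ and $T=m/\varepsilon^3$, so that $\delta T=\varepsilon^{-2}$. Start with $S_0=\emptyset$. At step $t=1,\dots,T$, draw an independent *packet* $Y\sim\delta v^t$. If $S_{t-1}$ is open and $|Y|=1$, set $S_t=S_{t-1}\cup Y$. Otherwise set $S_t=S_{t-1}$.

The vectors $v^t$ are fixed in advance, in order of $t$. Once the earlier ones are fixed, define
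$$a_t=\Pr[S_{t-1}\text{ is open}],\qquad h^t_o=\mathbb E\big[\mathbf 1\{S_{t-1}\text{ is open}\}\,\Delta(S_{t-1},o)\big].$$
Let $Q$ be the set of vectors $v\in[0,1/M]^{\mathcal U_0}$ that are supported on eligible billboards and satisfy $p\cdot v\le Pcw$. Choose $v^t\in Q$ to maximize $h^t\cdot v$ within an additive $\varepsilon^3$. To do so, estimate $h^t$, solve the linear program, and round down to a fixed grid of inverse-polynomial mesh. From an estimate of $a_t$, also choose an integer $n_t\le K$ with
$$\min\{K,K(a_t+\varepsilon^3)\}\le n_t\le K(a_t+4\varepsilon^3).$$
Put $y=\delta\sum_tn_tv^t$. Then $y_o\le\delta TK/M=\varepsilon^3$.

**The procedure.** Given $X\sim y$, generate $n_t$ packets for each step $t$, all independent and all contained in $X$. This is possible because the probability $\pi_o$ that $o$ belongs to at least one of these independent packets is at most $y_o$. For each $o\in X$, with probability $\pi_o/y_o$, sample its memberships conditioned on there being at least one. In all other cases put $o$ in no packet.

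Run $K$ streams, giving each open stream a fresh packet at each step. If the packets run out, return $K$ empty sets. Otherwise delete every billboard that occurs in more than one final set, and return the sets. Their worth is nonnegative by Lemmas 5.4(b) and 3.2(a).

Estimate the expected total worth by simulation. Let $\Pi$ be a multiple of $\varepsilon Kcw$ that lies below the true expectation by between $5\varepsilon Kcw$ and $7\varepsilon Kcw$. This proves (a) and the claim on encoding lengths.

**The worth of one stream.** Suppose there are $M$ disjoint witnesses. The average of the indicator vectors of their eligible parts belongs to $Q$. Lemma 5.4(a) therefore gives $h^t\cdot v^t\ge Pa_t-\varepsilon^3$. A packet equals $\{o\}$ with probability at least $(1-\varepsilon)\delta v^t_o$. With $\Lambda=\delta\sum_ta_t$, summing over the steps gives
$$\mathbb E\,W(f(S_T))\ge\tau-P+(1-\varepsilon)(P\Lambda-\varepsilon).$$
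Since $W\le1$, we have $P\Lambda\le2$. The right side is thus at least $\tau-P+P\Lambda-3\varepsilon$.

The probability that $S_T$ is open is at most $\min_ta_t\le\varepsilon^2\Lambda\le2\varepsilon$, where we used $P\ge\varepsilon$. Lemma 5.4(b) now yields
$$\mathbb E\,\varphi(f(S_T))\ge\tau-P+P\Lambda-6\varepsilon.$$

**The worth of $K$ streams.** For the analysis, supply extra independent packets whenever they run out. The $K$ streams are then independent and identically distributed.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that the empirical distribution function of $K$ independent samples deviates anywhere by more than $\zeta$ with probability at most $2e^{-2K\zeta^2}$. Apply it to the times at which the streams cease to be open, with $\zeta=\varepsilon^3$. Extra packets are needed with probability at most $2e^{-2/\varepsilon}\le\varepsilon$, which costs at most $\varepsilon Kcw$.

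Given one stream, each of its billboards occurs in another stream with probability at most $K\delta T/M\le\varepsilon$. By Lemma 3.2(a), the deletions cost at most another $\varepsilon Kcw$ in expectation. Therefore
$$\Pi\ge Kcw(\tau-P+P\Lambda-15\varepsilon).$$
On the other hand, $p\cdot y\le\delta Pcw\sum_tn_t\le Kcw(P\Lambda+4\varepsilon)$. Subtracting proves (b). □

## 6 A LINEAR PROGRAMMING FRAMEWORK

Fix a guess. A *batch* $\rho$ consists of a type, an output $(y_\rho,\Pi_\rho,\text{procedure})$ of Lemma 5.5 for that type, and a set $J_\rho$ of $M$ ordinary advertisers of rate $c$ and demand at least $w$. The batch's $K$ bundles will go to members of $J_\rho$.

### 6.1 Fractional Allocation

We use three kinds of nonnegative variables. The variable $x_{io}$ assigns billboard $o$ to $i\in F$. The variable $z_{io}$ offers $o$ as a single billboard to $i\notin F$. The variable $\xi_\rho$ is the multiplicity of batch $\rho$. The constraints are
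$$\begin{aligned}\sum_{i\in F}x_{io}+\sum_{i\notin F}z_{io}+\sum_\rho\xi_\rho y_{\rho o}&\le1&&(o\in\mathcal U_0),\\ \sum_oz_{io}+\frac KM\sum_{\rho:\,i\in J_\rho}\xi_\rho&\le1&&(i\notin F).\end{aligned}\tag{3}$$
With $r_{io}=\max\{0,R'_i(\{o\})\}$, define
$$G(x)=\sum_{i\in F}\mathbb E_{X\sim x_i}\,g_i(X),\qquad\Gamma(z,\xi)=\tau\sum_{i\notin F}\sum_or_{io}z_{io}+\sum_\rho\Pi_\rho\xi_\rho.$$
The next two lemmas concern the guess and the sets $O_i$ of Lemma 5.2. Their algorithms do not use the sets $O_i$, and run in polynomial time for every guess.

**Lemma 6.1.** *Given rational weights $\mu_{io}\in[0,N]$, one can find in polynomial time a solution of (3) with polynomially many batches such that*
$$\mu\cdot x+\Gamma(z,\xi)\ge\sum_{i\in F}\mu_i(O_i)+\tau\sum_{i\notin F}R'_i(O_i)-30\varepsilon\,\mathrm{OPT}.$$

*Proof.* The dual program minimizes $\sum_op_o+\sum_{i\notin F}\beta_i$ over $p,\beta\ge0$, subject to
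$$p_o\ge\mu_{io}\ \ (i\in F),\qquad p_o+\beta_i\ge\tau r_{io}\ \ (i\notin F),\qquad p\cdot y_\rho+\frac KM\beta(J_\rho)\ge\Pi_\rho.$$

Given $(p,\beta)$, first check nonnegativity and the first two families. Then consider every type for which there are at least $M$ ordinary advertisers of rate $c$ and demand at least $w$. Let $J$ consist of the $M$ such advertisers with least $\beta_i$. Apply Lemma 5.5 at prices $p$, and check the constraint of the resulting batch.

Suppose that no check fails. We claim that the dual objective is at least
$$Z^*=\sum_{i\in F}\mu_i(O_i)+\tau\sum_{i\notin F}R'_i(O_i)-29\varepsilon\,\mathrm{OPT}.$$
For $i\in F$ we have $p(O_i)\ge\mu_i(O_i)$. For an ordinary advertiser with $|O_i|\le1$, we have $p(O_i)+\beta_i\ge\tau R'_i(O_i)$.

Now let $i$ be ordinary with $O_i$ compound. Put $c=c_i$, and round $R'_i(O_i)/c$ down to a power $w$ of $1+\varepsilon$. Round $\max_{o\in O_i}I(o)/w$ down to a multiple $s$ of $\varepsilon$. By Lemma 3.2(b), $1\le w\le\min\{D_i,I(O_i)\}$ and $s\le1$. Let $P$ be the least positive multiple of $\varepsilon$ with $p(O_i)\le Pcw$, so that $p(O_i)\ge(P-\varepsilon)cw$. We show that, with few exceptions,
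$$p(O_i)+\beta_i\ge(\tau-20\varepsilon)cw\ge(\tau-21\varepsilon)R'_i(O_i).\tag{4}$$

This is immediate if $P>\tau$. Otherwise $O_i$ is a witness for the type $(c,w,s,P)$, and we assign $i$ to that type. If at least $M$ advertisers are assigned to it, then its batch was checked. By Lemma 5.5(b),
$$\beta(J)/M\ge cw(\tau-P-19\varepsilon).$$
Every assigned advertiser outside $J$ has $\beta_i\ge\beta(J)/M$, and so satisfies (4). Hence each type has at most $M$ exceptions to (4).

An exception has revenue at most $2cw$, and $cw\le V_c/k$ by Lemma 5.2(b). There are at most $2\varepsilon^{-2}$ pairs $(s,P)$. Summing geometrically over $w$, the exceptions of rate $c$ have total revenue at most
$$M\cdot2\varepsilon^{-2}\cdot2\cdot\frac2\varepsilon\cdot\frac{V_c}k=8\varepsilon V_c.$$
The sets $O_i$ are disjoint, so summing over all advertisers proves the claim.

For each multiple $Z$ of $\varepsilon$ in $[0,2nmN]$, run the ellipsoid method on the dual with the additional constraint that its objective is at most $Z$. Use this constraint and the checks above for separation, and abandon the run if a point passes all of them. All constraints have polynomial encoding length, so each run takes polynomial time [9].

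A run with $Z<Z^*$ is never abandoned. It therefore produces polynomially many constraints that are jointly infeasible. By duality, the primal restricted to the batches of that run has optimum greater than $Z$. Solve the primal over the batches from all runs. Since $Z^*\le2nmN$, its optimum is at least $Z^*-\varepsilon\ge Z^*-\varepsilon\,\mathrm{OPT}$. □

**Lemma 6.2.** *One can find in polynomial time a solution of (3) with $G(x)+\Gamma(z,\xi)\ge(\tau-O(\varepsilon))\,\mathrm{OPT}$.*

*Proof.* Let $H=Nm^2/\varepsilon$, $\omega_h=(1-1/H)^{H-h}$, and $x^0=0$. At step $h=1,\dots,H$, let $\mu$ estimate $\omega_h\nabla G(x^{h-1})$ within $\varepsilon/m$ in each coordinate, with entries in $[0,N]$. Obtain $(d^h,z^h,\xi^h)$ from Lemma 6.1, and put $x^h=x^{h-1}+d^h/H$. Return the average $(x^H,z,\xi)$ of the $H$ solutions. It satisfies (3).

Write $g^*=\sum_{i\in F}g_i(O_i)$ and $r^*=\sum_{i\notin F}R'_i(O_i)$. Monotonicity and submodularity give
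$$\sum_{i\in F}\sum_{o\in O_i}\partial_{io}G(x)\ge g^*-G(x).$$
The second derivatives of $G$ have absolute value at most $N$, and $\|d^h\|_1\le m$. The second-order error in one step is thus at most $Nm^2/H^2=\varepsilon/H$. Using $\omega_{h-1}=\omega_h(1-1/H)$, we obtain
$$\omega_hG(x^h)-\omega_{h-1}G(x^{h-1})+\frac{\Gamma(z^h,\xi^h)}H\ge\frac{\omega_hg^*+\tau r^*-O(\varepsilon)\mathrm{OPT}}H.$$
Summing over $h$ gives
$$G(x^H)+\Gamma(z,\xi)\ge\omega_0G(0)+(1-\omega_0)g^*+\tau r^*-O(\varepsilon)\mathrm{OPT}.$$
Since $\omega_0\le1/e$ and $G(0)\le g^*$, the first two terms on the right total at least $G(0)/e+\tau g^*$. Lemma 5.2(a) completes the proof. □

### 6.2 Rounding

---

**Algorithm 1: Rounding a solution $(x,z,\xi)$ of (3)**

1. Multiply all variables by $1-\varepsilon$.
2. Make $\lceil\xi_\rho\rceil$ copies of each batch $\rho$ with $\xi_\rho>0$. Activate each copy independently with probability $\xi_\rho/\lceil\xi_\rho\rceil$.
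3. For each $o\in\mathcal U_0$, lay consecutive half-open intervals on the real line, starting at 0. First use the lengths $x_{io}$ and $z_{io}$ for the advertisers, and then $y_{\rho o}$ for the active copies. Call $o$ *congested* if the total length exceeds 1.
4. Draw independent uniform numbers $u_o\in[0,1)$. The set $X$ of an advertiser or active copy contains $o$ if its interval meets $u_o+\mathbb Z$.
5. For $i\in F$, apply Lemma 5.1 to $X_i$. Give each ordinary advertiser her best single billboard in $X_i$, if its revenue is positive. Call her *idle* if $X_i=\emptyset$.
6. Run the procedure of each active copy on its set. Delete congested billboards from the resulting bundles.
7. Assign these bundles to idle advertisers by a matching of maximum total worth, in which a bundle of $\rho$ may go only to a member of $J_\rho$.

---

**Lemma 6.3.** *Algorithm 1 returns a plan in which every advertiser has nonnegative revenue. Its expected total revenue is at least $(1-\varepsilon)(G(x)+\Gamma(z,\xi))$.*

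*Proof.* The advertisers' intervals are disjoint and lie in $[0,1)$. For an uncongested billboard, the same holds for all intervals. The final bundles are therefore disjoint. Their revenues are nonnegative by Lemmas 5.1, 5.5(a) and 3.2(a).

The function $G$ is nonnegative and concave along nonnegative directions, so $G((1-\varepsilon)x)\ge(1-\varepsilon)G(x)$. From now on the variables have their scaled values. It suffices to obtain expected revenue $G(x)+\Gamma(z,\xi)$.

**Step 5.** The advertisers in $F$ obtain at least $G(x)$ in expectation. For an ordinary advertiser $i$ and $t>0$, let $Z_t=\sum_{o:r_{io}\ge t}z_{io}\le1$. She obtains revenue at least $t$ with probability at least $1-e^{-Z_t}\ge\tau Z_t$. Integrating over $t$ gives $\tau\sum_or_{io}z_{io}$.

**Step 6.** Condition on a particular copy of $\rho$ being active. For each $o$, the total length of the other intervals has mean at most $1-\varepsilon$. Its random terms are independent and at most $\varepsilon^3$, so its variance is at most $\varepsilon^3$. By Chebyshev's inequality, $o$ is congested with probability at most
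$$\frac{\varepsilon^3}{(\varepsilon-\varepsilon^3)^2}\le2\varepsilon.$$
The set of this copy has law $X\sim y_\rho$ whichever other copies are active. Its bundles before the deletion are therefore independent of congestion. By Lemmas 3.2(a) and 5.5(a), their expected total worth after the deletion is at least $\Pi_\rho+3\varepsilon Kcw$.

**Step 7.** We construct a fractional matching. Let $\pi_i$ be the probability that $i$ is idle. Since $\pi_i\ge1-\sum_oz_{io}$, the scaled constraints give
$$\frac KM\sum_{\rho:\,i\in J_\rho}\xi_\rho\le\pi_i-\varepsilon.$$
In particular, $\pi_i\ge\varepsilon$. Call $i$ *overbooked* if more than $M\pi_i/K$ active copies have $i\in J_\rho$. Since $K/M\le\varepsilon^3$, the same Chebyshev estimate bounds this probability by $2\varepsilon$, even conditioned on one particular copy being active.

Assign each bundle of an active copy of $\rho$, with weight $1/(M\pi_i)$, to every $i\in J_\rho$ who is idle and not overbooked. Each advertiser receives total weight at most 1.

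Again condition on one copy being active. The total weight of each of its bundles is $\Omega=Y-Y'$, where
$$Y=\sum_{i\in J_\rho}\frac{\mathbf 1\{i\text{ is idle}\}}{M\pi_i}$$
and $Y'$ is the part of this sum due to overbooked advertisers. Idleness is independent of the activations, so $\mathbb EY=1$ and $\mathbb EY'\le2\varepsilon$. Distinct advertisers $i,j$ are both idle with probability
$$\prod_o(1-z_{io}-z_{jo})\le\pi_i\pi_j.$$
Hence $\operatorname{Var}Y\le1/(M\varepsilon)\le\varepsilon^2$, and so $\mathbb E\max\{0,1-\Omega\}\le3\varepsilon$.

Scale down the weights of every bundle with $\Omega>1$ so that they total 1. The result is a fractional matching. Each bundle has worth at most $cw$, so the unmatched fractions cost this copy at most $3\varepsilon Kcw$ in expectation. The copy therefore contributes at least $\Pi_\rho$.

The bipartite matching polytope is integral, so Step 7 obtains expected worth at least $\sum_\rho\xi_\rho\Pi_\rho$. The revenue of each matched bundle is at least its worth. □

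### 6.3 Theoretical Analysis

**Theorem 2.** *Suppose that the demands are positive integers and that all advertisers share a monotone submodular influence function $I:2^{\mathcal U}\to\mathbb Z_{\ge0}$ with $I(\emptyset)=0$. For every fixed $\varepsilon>0$, a randomized algorithm using value queries returns a plan with*
$$\mathbb E[R']\ge(1-1/e-\varepsilon)\,\mathrm{OPT},$$
*in which every advertiser has nonnegative revenue. Its running time is polynomial in $n$, $m$, $I(\mathcal U)$ and the encoding length of the demands and payments. In particular, it is polynomial in the trajectory model.*

*Proof.* Simplify the rates as in Section 5. For each guess listed by Lemma 5.2, compute a fractional solution as in Lemma 6.2 and apply Algorithm 1. Return the best plan found.

There are polynomially many guesses and batches, and (3) implies $\xi_\rho\le M/K$. The running time is therefore polynomial. If all estimates are accurate, Lemmas 6.2 and 6.3 give expected revenue $(\tau-O(\varepsilon))\mathrm{OPT}$ for one of the guesses. The estimates fail with probability at most $\varepsilon$, and even then the output is a plan with nonnegative revenues. Simplifying the rates loses a further $O(\varepsilon)$ fraction. Rescaling $\varepsilon$ by an absolute constant proves the theorem. □

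**Corollary 6.4.** *Under the assumptions of Theorem 2, let $L=\sum_iL_i$, and let $R^*$ be the minimum regret for penalty ratio $\gamma$. The regret $R$ of the returned plan satisfies*
$$L-\mathbb E[R]\ge\gamma(1-1/e-\varepsilon)(L-R^*).$$
*For $\gamma=1$, this reads $\mathbb E[R]\le R^*+(1/e+\varepsilon)(L-R^*)$.*

*Proof.* The quantity $L_i-R_i(S)$ equals $\gamma R'_i(S)$ when the demand is unmet, and $R'_i(S)$ otherwise. It is always at most $R'_i(S)$, so $L-R^*\le\mathrm{OPT}$. It is at least $\gamma R'_i(S)$ whenever $R'_i(S)\ge0$. Now apply Theorem 2. □

For $\gamma=1$, Theorem 1 shows that it is NP-hard to achieve this bound with any constant smaller than $1/e$.

## 7 CONCLUSION

In the trajectory model with integer demands, the approximation threshold of Dual MROAM for randomized polynomial-time algorithms is $1-1/e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is the same threshold as without any penalty for excess influence. Our proof uses a common influence function to exchange bundles and anchors between advertisers, so it does not cover advertiser-specific influence. We also do not claim that the regret bound is tight for $\gamma<1$. These two cases, and a practical algorithm with the optimal ratio, remain open.
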